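# Exact optimal STIRAP shortcuts with a monotone mixing angle, for any duration and decay rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the population transferred across a resonant three-level Λ system with a decaying intermediate state, when the total Rabi frequency is constant and the mixing angle is nondecreasing. Analytical optimal pulses were previously obtained for approximations of this problem, based on the spin to spring mapping or on adiabatic elimination. We solve the original problem for every positive decay rate and duration, and prove that its globally optimal control is unique. Up to an explicit threshold duration, the optimal pump and Stokes fields are equal and constant. Beyond it, the optimal sequence is symmetric and has the form impulse-off-singular-off-impulse. It is expressed through elliptic integrals and one scalar matching condition, which has exactly one solution. For fixed decay rate and long duration $T$, we also determine the minimum loss with an error of order $T^{-3}$.

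## I. Introduction

In stimulated Raman adiabatic passage (STIRAP), a pump and a Stokes field move population from state $|1\rangle$ to state $|3\rangle$ through a decaying state $|2\rangle$ [1]. When the mixing angle of the fields increases slowly, the system follows a dark state and little population is lost. A transfer in finite time must populate state $|2\rangle$, and this raises the question of which shortcut to adiabaticity [2] loses the least.

Optimal control has answered several versions of this question. Boscain et al. [3] found the optimal transfer without dissipation. Yuan et al. [4] included dissipation and obtained an analytical solution by leaving the pump field unbounded. For constant total Rabi frequency, Stefanatos and Paspalakis [5] solved the limit of large decay rate, in which state $|2\rangle$ can be eliminated.

Two works are closest to ours. Stefanatos and Paspalakis [6] studied the full three-level, or *spin*, problem with a nondecreasing mixing angle. They identified the sequences impulse-off-impulse and impulse-off-singular-off-impulse, derived a feedback law for the singular control, noticed the time-reversal symmetry, and computed pulses numerically. Their structural argument concerns the beginning and the end of the sequence, and their deduction that the optimum is symmetric presupposes its uniqueness. To obtain analytical pulses, Evangelakos, Paspalakis and Stefanatos [7] then replaced the spin by a damped harmonic oscillator, using the spin to spring mapping [8]. For an underdamped oscillator they derived a sequence with four impulses, and observed numerically that it approaches the optimal spin efficiency at long durations.

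Here we solve the spin problem of Refs. [6,7] without approximation, for all positive decay rates and durations. We prove the structure proposed in Ref. [6], locate the duration at which the singular arc appears, and integrate this arc. We also prove global optimality and uniqueness. These do not follow from the necessary conditions alone, because the problem is not convex. The main step is a comparison argument in which the mixing angle is the independent variable.

Section II states the problem and Sec. III derives the form of its solutions. Section IV gives the optimal control and proves its optimality. Section V treats long durations and compares with the spring solution, and Sec. VI concludes.

## II. The spin optimal control problem

On one- and two-photon resonance the probability amplitudes obey

$$
i\frac{d}{dt}\begin{pmatrix}c_1\\c_2\\c_3\end{pmatrix}
=\frac12\begin{pmatrix}0&\Omega_p&0\\ \Omega_p&-i\Gamma&\Omega_s\\0&\Omega_s&0\end{pmatrix}
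\begin{pmatrix}c_1\\c_2\\c_3\end{pmatrix},
$$

with $\Omega_p=\Omega_0\sin\theta$ and $\Omega_s=\Omega_0\cos\theta$. We measure $\Gamma>0$ in units of $\Omega_0$ and time in units of $2/\Omega_0$, so our normalized durations are half those of Ref. [7]. Put

$$
\mathbf g=(c_1,-c_3),\quad w=ic_2,\quad \mathbf d=(\cos\theta,\sin\theta),\quad \mathbf n=(-\sin\theta,\cos\theta).
$$

The evolution from state $|1\rangle$ is then real:

$$
\dot{\mathbf g}=w\mathbf n,\qquad \dot w=-\mathbf n\cdot\mathbf g-\Gamma w,\qquad \mathbf g(0)=(1,0),\quad w(0)=0. \tag{1}
$$

A *control* is any nondecreasing function $\theta:(0,T)\to[0,\pi/2]$, and controls that agree almost everywhere are identified. We set $\theta(0^-)=0$ and $\theta(T^+)=\pi/2$. Jumps of $\theta$ are *impulses*, and intervals of constant $\theta$ are *off intervals*.

The efficiency is $F^2$, where $F=-c_3(T)$. We shall see that $F\ge0$, so the task is to maximize $F$. The maximum $F^*(T)$ is attained, by Helly's selection theorem and the continuity of the solution of Eq. (1) under almost everywhere convergence of controls. Rescaling time shows that $F^*$ is continuous.

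The adjoint system is

$$
\dot{\mathbf p}=\lambda\mathbf n,\qquad \dot\lambda=-\mathbf n\cdot\mathbf p+\Gamma\lambda,\qquad \mathbf p(T)=(0,1),\quad\lambda(T)=0. \tag{2}
$$

As is usual in impulsive control [9], we fill the jumps in the graph of $\theta$ with vertical segments. Along this completed graph, the components $z=\mathbf d\cdot\mathbf g$, $x=-\mathbf n\cdot\mathbf g$, $\zeta=\mathbf d\cdot\mathbf p$ and $\xi=\mathbf n\cdot\mathbf p$ satisfy

$$
\begin{aligned}
dz&=-x\,d\theta,& dx&=z\,d\theta-w\,dt,& dw&=(x-\Gamma w)\,dt,\\
d\zeta&=\xi\,d\theta,& d\xi&=-\zeta\,d\theta+\lambda\,dt,& d\lambda&=(\Gamma\lambda-\xi)\,dt.
\end{aligned}\tag{3}
$$

At every point we have $F=z\zeta-x\xi+w\lambda$. The *mirror* control $\pi/2-\theta(T-t)$ exchanges $(z,x,w)$ and $(\zeta,\xi,\lambda)$ in reversed time, so it has the same $F$ [6].

Both vectors have norm at most one. Thus $|dz|\le\sqrt{1-z^2}\,d\theta$, which gives $z\ge\cos\theta$. Likewise $\zeta\ge\sin\theta$. Since $z=F$ where $\theta=\pi/2$, and $\zeta=F$ where $\theta=0$, we have $F\ge0$. If $F>0$, then $z,\zeta>0$ on the whole completed graph. For $0<\theta<\pi/2$ we also obtain

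$$
\frac{x^2+w^2}{z^2}\le\tan^2\theta,\qquad \frac{\xi^2+\lambda^2}{\zeta^2}\le\cot^2\theta. \tag{4}
$$

Off intervals are described by the free oscillator

$$
\ddot K+\Gamma\dot K+K=0,\qquad K(0)=1,\quad \dot K(0)=0,\qquad G=-\dot K.
$$

For $\Gamma<2$ we have $G=e^{-\Gamma t/2}\sin(\nu t)/\nu$, with $\nu=\sqrt{1-\Gamma^2/4}$. An off interval of length $t$ maps $(x,w)$ to $(xK-wG,\;xG+w\dot G)$. The same formula propagates $(\xi,\lambda)$ backwards. In particular, a constant control $\theta_0$ gives

$$
F=\tfrac12[1-K(T)]\sin2\theta_0, \tag{5}
$$

so $F^*>0$. Also $F^*<1$, because a lossless evolution has $w\equiv0$ and constant $\mathbf g$.

## III. Analysis of the spin optimal control problem

### A. Structure of the pulse sequence

Define

$$
L=z\xi+x\zeta,\qquad M=w\xi+\lambda x,\qquad N=z\lambda-w\zeta,\qquad H=M-\Gamma w\lambda.
$$

Here $H$ is the control Hamiltonian of Eq. (1). The function $L=\det(\mathbf g,\mathbf p)$ depends only on $t$, is Lipschitz, and satisfies $\dot L=N$. At fixed $t$ we have $\partial_\theta M=N$ and $\partial_\theta N=-M$.

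**Lemma 1.** *For an optimal control, let $L_0=\min L$ and $I=\{t\in(0,T):L(t)=L_0\}$. Then $L_0>0$, the measure $d\theta$ is supported where $L=L_0$, and $\theta$ is continuous on $(0,T)$. The set $I$ is empty or a compact interval, possibly a point. On $I$ we have $N=0$ and $w,\lambda>0$, and $\theta$ is analytic.*

*Proof.* For another control $\tilde\theta$, the derivative of $F$ along $(1-\delta)\theta+\delta\tilde\theta$ at $\delta=0$ is

$$
\int_0^TN(\tilde\theta-\theta)\,dt=\int L\,d\theta-\int L\,d\tilde\theta .
$$

This is never positive, so $L=L_0$ on the support of $d\theta$. Equation (3) then gives

$$
-2\ln F=\int\Big(\frac xz+\frac\xi\zeta\Big)d\theta=L_0\int\frac{d\theta}{z\zeta},
$$

and hence $L_0>0$.

Inserting an off interval of length $\delta$ at a point of the completed graph changes $F$ by $H\delta+o(\delta)$. Deleting a time interval of length $\delta$ just after or just before $t$ changes it by $-H(t,\theta(t^\pm))\delta+o(\delta)$. Both operations preserve monotonicity, and together they preserve $T$. Therefore $H(t,\theta(t^\pm))$ equals a constant $H_0$ for $0<t<T$, and $H\le H_0$ on the completed graph. Since $H=0$ at its initial point, $H_0\ge0$.

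Let $t\in I$. As $L$ is minimal there,

$$
N(t,\theta(t^-))\le0\le N(t,\theta(t^+)). \tag{6}
$$

Thus $z\lambda=w\zeta$ at some intermediate angle, so either $w\lambda>0$ or $w=\lambda=0$. In the second case Eq. (3) gives $N=-L_0\delta+o(\delta)$ at time $t+\delta$, which would take $L$ below its minimum. Hence $w\lambda>0$.

It follows that $M=H_0+\Gamma w\lambda>0$ at both angles $\theta(t^\pm)$. The function $M$ is a sinusoid in $\theta$, and these angles differ by less than $\pi$, so $M>0$ between them. Then $N$ decreases strictly between them, and Eq. (6) forces them to coincide. Thus $\theta$ is continuous at $t$ and $N=0$. With $\eta=w/z=\lambda/\zeta$, we find

$$
\eta L_0=M=H_0+\Gamma\eta^2z\zeta, \tag{7}
$$

so $w,\lambda>0$.

If points of $I$ approached $0$ or $T$, then $\eta$ would tend to zero. Equation (7) would give first $H_0=0$ and then $L_0=0$. Hence $I$ is compact.

Suppose that two points of $I$ bound a gap. The gap is an off interval, so $\phi=L-L_0>0$ satisfies

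$$
(\partial_t^2+\Gamma\partial_t+1)(\partial_t^2-\Gamma\partial_t+1)\phi=-L_0
$$

there, with $\phi=\dot\phi=0$ at both ends. Multiplying by $\phi$ and integrating gives the contradiction

$$
\int(\ddot\phi-\Gamma\dot\phi+\phi)^2dt=-L_0\int\phi\,dt<0.
$$

Finally, on $I$ we have $w\mathbf p-\lambda\mathbf g=M\mathbf n$ with $M>0$. Using this to eliminate $\mathbf n$ makes Eqs. (1) and (2) an analytic autonomous system, so $\theta$ is analytic on $I$. ∎

For $\Gamma<2$, on any off interval containing the three times involved,

$$
L(t)+2\cosh\Big(\frac{\pi\Gamma}{2\nu}\Big)L\Big(t+\frac\pi\nu\Big)+L\Big(t+\frac{2\pi}\nu\Big)=0. \tag{8}
$$

Since $L>0$, the off intervals of an optimal control are then shorter than $2\pi/\nu$.

### B. The singular arc

Consider an interval on which $\theta$ is smooth, $N=0$, and $L,w>0$. Define $m,u,\eta,v$ by

$$
\frac xz=m+u,\qquad \frac\xi\zeta=m-u,\qquad \frac wz=\frac\lambda\zeta=\eta,\qquad 1+v=\frac{\Gamma\eta}{m}.
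$$

The condition $\dot N=-M\dot\theta-L+\Gamma(z\lambda+w\zeta)=0$ gives $\eta\dot\theta=v$. Equation (3) gives $\dot m=2mu\dot\theta$ and $\dot\eta=(1+v)u$, and leads to

$$
\dot\theta=\frac v\eta,\qquad \dot v=\frac{(1-v^2)u}{\eta},\qquad \dot u=\frac v\eta(1+m^2+u^2)-\eta. \tag{9}
$$

The quantities $L=2z\zeta m$ and $H=z\zeta\eta m(1-v)$ are constant. We introduce

$$
h=\frac HF,\qquad \epsilon=\frac{2H}{L}=\eta(1-v),\qquad \Pi=\frac{z\zeta}{F}.
$$

For $v<1$, system (9) is closed by

$$
\eta=\frac{\epsilon}{1-v},\qquad m=\frac{\Gamma\epsilon}{1-v^2}. \tag{10}
$$

The first relation is the feedback law of Ref. [6] in our variables. We also have

$$
\Pi=\frac1{1+u^2+\eta^2-m^2}=\frac{h(1-v^2)}{\Gamma\epsilon^2}, \tag{11}
$$

and consequently

$$
\Pi(1+u^2)=R(v):=1-\frac h\Gamma\,\frac{(1+v)^2-\Gamma^2}{1-v^2}. \tag{12}
$$

From Eq. (4), $m>0$ and the Cauchy–Schwarz inequality,

$$
-\cot\theta<u<\tan\theta,\qquad \Pi\ge\tfrac12. \tag{13}
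$$

### C. Entering the singular arc

With $K$ and $G$ evaluated at $\tau>0$, define

$$
r=\frac G{1-K},\qquad s=\frac{1-K^2-G^2}{1-K},\qquad v_0=\frac{2\Gamma G}s-1,\qquad E=\frac{s^2(1-v_0^2)}{4\Gamma}. \tag{14}
$$

Let $\tau_G=\pi/\nu$ if $\Gamma<2$, and $\tau_G=\infty$ otherwise. Put $k(v)=\Gamma^2v/(1+v)^2$, which is increasing on $(0,1)$. The next lemma is proved in the Appendix.

**Lemma 2.** *In $(0,\tau_G)$, each of $r-1$ and $v_0$ has exactly one zero, where it changes from positive to negative. These zeros, denoted $\tau_c$ and $\tau_*$ respectively, satisfy $\tau_c<\tau_*$. Moreover:*

1. *$v_0<1/2$ and $dv_0/d\tau<0$ on $(0,\tau_*]$, and $v_c=v_0(\tau_c)$ satisfies $k(v_c)<1$.*
2. *$s$, $E$ and $(1-K)/E$ have positive derivatives on $(0,\tau_*)$.*
3. *$j_0=(r-1/r)/2$ satisfies $dj_0/d\tau<-(1+j_0^2)$ on $(0,\tau_*)$.*

Suppose that the arc is reached after an impulse $\theta_0>0$ and an off interval of length $\tau$. At the entry, $x/z=K\tan\theta_0$ and $\eta=G\tan\theta_0$. Let $b$ be the entry value of $\xi/\zeta$. Propagating the adjoint back to $t=0$, the condition $L(0)=L(\tau)$ becomes

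$$
\tan\theta_0+bK-G^2\tan\theta_0=K\tan\theta_0+b.
$$

This says that $b=(s-K)\tan\theta_0$. The entry values are therefore

$$
v=v_0,\qquad u=Gj_0\tan\theta_0,\qquad \Pi=\frac{\cos^2\theta_0}{1-s\sin^2\theta_0}. \tag{15}
$$

For $\tau\le\tau_*$ the constants $h,\epsilon$ are positive and obey

$$
\frac1{\sin^2\theta_0}=s+\frac Eh,\qquad \epsilon=(1-v_0)G\tan\theta_0. \tag{16}
$$

The mirror control gives the same relations at the exit, with $u$ replaced by $-u$.

We call a control with $F>0$ an *extremal* if there are $\tau,\tilde\tau\in(0,\tau_*)$, with $\tau+\tilde\tau\le T$, for which the following hold:

- On $(0,T)$, $\theta$ is continuous with values in $(0,\pi/2)$. It is constant before $\tau$ and after $T-\tilde\tau$.
- On the arc $[\tau,T-\tilde\tau]$, $\theta$ is smooth, $N=0$, $L=L(0)=L(T)>0$, and $0<v<1$.

The mirror of an extremal is an extremal with the same $h$. We set

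$$
T_c=2\tau_c,\qquad h_c=\frac{E(\tau_c)}{2-s(\tau_c)}.
$$

**Proposition 3.** *An optimal control is either $\theta\equiv\pi/4$ with $T\le T_c$, or an extremal whose arc has positive length. For $T=T_c$, the control $\theta\equiv\pi/4$ is an extremal with $h=h_c$, whose arc is a point.*

*Proof.* If $I$ has at most one point, Lemma 1 shows that $\theta$ is constant, and Eq. (5) gives $\theta\equiv\pi/4$. For this control $L(t)=[K(t)+K(T-t)]/2$. Since $K(2t)=K(t)^2-G(t)^2$,

$$
L(T/2)-L(0)=\tfrac12\big[G^2-(1-K)^2\big]_{T/2}.
$$

Optimality requires this to be nonnegative, and Eq. (8) gives $T/2<\tau_G$. Hence $r(T/2)\ge1$, that is, $T\le T_c$. For $T=T_c$ the difference vanishes, $N(T/2)=0$, and $L(T/2)=s(\tau_c)/2>0$. Together with Eq. (16), this proves the last assertion.

Otherwise $I=[\tau,T-\tilde\tau]$ has positive length. Since $w,\lambda>0$ on $I$, there are impulses at both ends of $[0,T]$, so $L(0)=L(T)=L_0$. We have $G(\tau)>0$, which with Eq. (8) gives $\tau<\tau_G$. Monotonicity of $\theta$ gives $v\ge0$ on $I$, so $\tau\le\tau_*$. Then $\epsilon>0$, and hence $v<1$.

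If $\tau=\tau_*$, the arc starts with $v=0$ and $u<0$, and $v$ becomes negative. Thus $\tau<\tau_*$, and likewise $\tilde\tau<\tau_*$. At an interior zero of $v$ we would have $u=0$ and $\dot u=-\eta<0$, which again makes $v$ negative. ∎

## IV. Solution to the spin problem

### A. The optimal control

Fix $h\in(0,h_c)$. For $\tau\in(0,\tau_*)$ with $s+E/h>2$, Eq. (16) defines $\theta_0\in(0,\pi/4)$ and $\epsilon$. Take $\theta=\theta_0$ up to time $\tau$, and then follow Eqs. (9) and (10) from the values (15).

The *matching condition* is that this solution reaches $\theta=\pi/4$, with $0<v<1$ throughout, and has $u=0$ there. When it holds, call that time $T/2$ and complete the control by

$$
\theta(T-t)=\pi/2-\theta(t).
$$

**Theorem 1.** *Let $\Gamma>0$, and consider all nondecreasing controls of Sec. II.*

*(a) For $0<T\le T_c$, the only optimal control is $\theta\equiv\pi/4$, and $F^*=[1-K(T)]/2$.*

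*(b) For each $h\in(0,h_c)$, exactly one $\tau$ satisfies the matching condition. The resulting duration $T(h)$ is a continuous, strictly decreasing map of $(0,h_c)$ onto $(T_c,\infty)$. The resulting control is the only optimal control of duration $T(h)$, and $d\ln F^*/dT=h$.*

*(c) For the control in (b),*

$$
T=2\tau+\int_{\theta_0}^{\pi/4}\frac{2\epsilon\,d\theta}{v(1-v)},\qquad
F^*=(1-s\sin^2\theta_0)\exp\Big(-\int_{\theta_0}^{\pi/4}\frac{2\Gamma\epsilon\,d\theta}{1-v^2}\Big). \tag{17}
$$

*If $\tau=\tau_c$, then $v$ is constant. Otherwise $d\theta=v\,|dv|/\sqrt{Q(v)}$, where*

$$
Q(v)=\epsilon^2\Big[\frac\Gamma h(1-v^2)+\Gamma^2-(1+v)^2\Big]-(1-v^2)^2. \tag{18}
$$

*In that case, on the first half of the arc $v$ moves monotonically from $v_0$ to the next zero $v_m$ of $Q$, downwards if $\tau>\tau_c$ and upwards if $\tau<\tau_c$. The matching condition takes the form*

$$
\theta_0+\Big|\int_{v_0}^{v_m}\frac{v\,dv}{\sqrt{Q(v)}}\Big|=\frac\pi4.
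$$

Since $Q$ is a quartic, all these integrals are elliptic. We first show that $h$ determines the extremal, and then deduce the theorem.

### B. Uniqueness of the extremal

Use $\theta$ as the independent variable on the arc, and denote its derivative by a prime. Equations (9)–(11) give $\Pi'=-2u\Pi$ and

$$
\Pi''+4\Pi=2\Pi\Big(1+u^2-m^2+\frac{\eta^2}v\Big)=2+\frac{2h}\Gamma\Big(1+\frac1v\Big).
$$

Introduce

$$
\Xi=\frac{\Pi-1/2}{\sin2\theta},\qquad \Upsilon=-2u\Pi\sin2\theta-(2\Pi-1)\cos2\theta. \tag{19}
$$

They satisfy

$$
\Xi'=\frac{\Upsilon}{\sin^22\theta},\qquad \Upsilon'=\frac{2h}\Gamma\Big(1+\frac1v\Big)\sin2\theta>0. \tag{20}
$$

At corresponding points of the mirror control, $\Xi$ is the same and $\Upsilon$ has the opposite sign.

For fixed $h$, Lemma 2 and Eq. (16) show that $d\theta_0/d\tau<0$. The entry values (15) therefore define functions $\Xi_0(\theta_0)$ and $\Upsilon_0(\theta_0)$, which we call the *entry curve*. The Appendix proves the following.

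**Lemma 4.** *Along the entry curve, $\Upsilon_0'<0$. Also $\Xi_0'<\Upsilon_0/\sin^22\theta_0$ wherever $\tau\ge\tau_c$ or $k(v_0)\le1/2$.*

**Proposition 5.** *For each $h>0$ there is at most one extremal, among all durations. In particular, every extremal equals its mirror.*

*Proof.* Consider two extremals with the same $h$.

*Step 1: the range of $v$.* By Eq. (15) and Lemma 2, $u$ has the sign of $v-v_c$ at an entry, and the opposite sign at an exit. Since $\dot v$ has the sign of $u$, every arc contains a zero of $u$. Indeed, $u>0$ throughout would give $v_c<v_{\rm entry}\le v_{\rm exit}<v_c$, and $u<0$ is excluded in the same way.

Let $\hat v$ be the largest of $v_c$ and the values of $v$ on the two arcs. If $\hat v>v_c$, the same sign rule shows that $\hat v$ is attained in the interior of an arc. There $u=0$ and $\dot u\le0$, so

$$
v(1+m^2)\le\eta^2. \tag{21}
$$

At this point $m=x/z=\xi/\zeta\le1$ by Eq. (4). Hence

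$$
k(\hat v)=\frac{m^2v}{\eta^2}\le\frac{m^2}{1+m^2}\le\frac12.
$$

If $\hat v=v_c$, then $k(\hat v)<1$ by Lemma 2. In both cases,

$$
\frac{dR}{dv}=-\frac{2h}\Gamma\,\frac{1-k(v)}{(1-v)^2}<0\qquad\text{on }(0,\hat v]. \tag{22}
$$

Let $J$ be the smallest interval containing the entry angles of both extremals and their mirrors. On $J$ we have $v_0\le\hat v$, so both inequalities of Lemma 4 hold there. Comparing them with Eq. (20), first for $\Upsilon$ and then for $\Xi$, gives

$$
\Upsilon(\theta)>\Upsilon_0(\theta),\qquad \Xi(\theta)>\Xi_0(\theta) \tag{23}
$$

at every $\theta\in J$ that lies on one of these four arcs, after its entry.

*Step 2: both arcs contain $\pi/4$.* Suppose that an arc covers $[\theta_0,\theta_1]$ with $\theta_1<\pi/4$. At its zero of $u$, Eqs. (13) and (19) give $\Upsilon\le0$. As $\Upsilon$ is increasing, $\Upsilon_0(\theta_0)\le0$. By Lemma 4, $\Xi_0$ is then strictly decreasing on $[\theta_0,\pi/2-\theta_1]\subset J$. Thus

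$$
\Xi(\theta_1)\ge\Xi_0(\theta_1)>\Xi_0(\pi/2-\theta_1).
$$

The first and last terms are equal, because the exit is the entry of the mirror. This contradiction proves $\theta_1\ge\pi/4$. Applying it to the mirror gives $\theta_0\le\pi/4$.

*Step 3: comparison.* The two arcs therefore overlap in a nonempty interval $[\theta_-,\theta_+]$. Suppose that their entry angles differ. Mark the extremal with the larger entry angle by a bar, and write $\delta f=f-\bar f$. Equation (23) gives $\delta\Xi>0$ and $\delta\Upsilon>0$ at $\theta_-$.

We claim that both signs persist up to $\theta_+$. Otherwise, by Eq. (20), there is a first zero of $\delta\Upsilon$, and $\delta\Xi>0$ at that point. There $\delta\Pi>0$ and $\delta\Pi'=2\cot2\theta\;\delta\Pi$. We use the identity

$$
\Pi(1+u^2)=\Pi(1-\bar u^2)-\bar u\,\Pi'+\Pi(u-\bar u)^2.
$$

With Eqs. (12) and (13), it gives

$$
R(v)-R(\bar v)\ge(1-\bar u^2)\delta\Pi-\bar u\,\delta\Pi'
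=(\tan\theta-\bar u)(\cot\theta+\bar u)\,\delta\Pi>0.
$$

Equation (22) implies $v<\bar v$. Then $\delta\Upsilon'>0$ by Eq. (20), which is impossible at a first zero. This proves the claim.

On the other hand, $\delta\Xi\,\delta\Upsilon\le0$ at $\theta_+$. If the exit angles agree, both differences vanish there. If they differ, Eq. (23) for the mirrors shows that the differences have opposite signs. This contradicts the claim.

The entry angles are thus equal, and by reflection so are the exit angles. Equations (15) and (16) now give the same $\tau$, $\tilde\tau$, $\epsilon$ and initial data for system (9). The extremals coincide. ∎

### C. Global optimality

*Proof of Theorem 1(a).* By Proposition 3, it suffices to show that an extremal whose arc has positive length has $T>T_c$. Such an extremal is symmetric, so $T>2\tau$ and $u(T/2)=0$. This settles the case $\tau\ge\tau_c$.

If $\tau<\tau_c$, put $j=u/\eta$. It starts from $j_0(\tau)>0$ and satisfies

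$$
\dot j=\frac{v(1+m^2)}{\eta^2}-1-j^2>-(1+j^2).
$$

Together with item 3 of Lemma 2, this gives $T/2-\tau>\arctan j_0(\tau)>\tau_c-\tau$, as required.

*Proof of (b).* For $0<h\le h_c$, maximize

$$
\ln F-hT \tag{24}
$$

over all durations $T\ge T_c$ and all controls. A maximizer exists, since $F^*$ is continuous and at most one. It is optimal for its own duration, so by Proposition 3 it is an extremal. Call its parameter $\tilde h$.

Inserting a short off interval shows that $\tilde h\le h$. If $T>T_c$, deleting a short interval gives the reverse inequality. If $T=T_c$, part (a) gives $\tilde h=h_c\ge h$. Hence $\tilde h=h$ in both cases. By Proposition 5, expression (24) has exactly one maximizer, which is the unique extremal with parameter $h$.

Let $T(h)$ be its duration. This function is locally bounded, so uniqueness of the maximizer makes it continuous. We have $T(h)=T_c$ exactly when $h=h_c$.

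Also $T(h)\to\infty$ as $h\to0$. Otherwise a limit of these durations would maximize $F^*$ on $[T_c,\infty)$. That is impossible, because an extremal has $H>0$ on its arc and is improved by inserting a short off interval.

Every $T>T_c$ is therefore equal to some $T(h)$. Any optimal control of that duration maximizes (24), so it is the extremal with parameter $h$. This proves uniqueness. It also shows that $T(h)$ is injective, and hence strictly decreasing. For $T,T'\ge T_c$ we have

$$
\ln F^*(T')-\ln F^*(T)\le h(T)\,(T'-T).
$$

Exchanging $T$ and $T'$, and using the continuity of $h(T)$, gives $d\ln F^*/dT=h$.

For $h<h_c$ the extremal is symmetric and its arc has positive length, so its $\tau$ satisfies the matching condition.

Conversely, let $\tau$ satisfy this condition. System (9) is invariant under $(t,\theta,u)\mapsto(T-t,\pi/2-\theta,-u)$, so the completed control solves it on all of $[\tau,T-\tau]$. The pair $(m+u,\eta)$ obeys the same equations as $(x/z,w/z)$ and has the same entry values, so the two pairs are equal. By symmetry, $(m-u,\eta)=(\xi/\zeta,\lambda/\zeta)$. Hence $N=0$ and $L>0$ on the arc. The computation leading to Eqs. (15) and (16) gives $L(0)=L(\tau)$, $F>0$ and $H/F=h$, and symmetry gives $L(T)=L(0)$. The control is thus an extremal with parameter $h$, and Proposition 5 shows that $\tau$ is unique.

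*Proof of (c).* The formula for $T$ follows from Eqs. (9) and (10). At the entry we have $F=z\zeta/\Pi$, with

$$
z=\cos\theta_0,\qquad \zeta=\cos\theta_0\exp\Big(-\int_{\theta_0}^{\pi/2-\theta_0}(m-u)\,d\theta\Big).
$$

Since $m$ is even and $u$ is odd about $\pi/4$, this gives the formula for $F^*$.

Put $q=(1-v^2)u=vv'$. Equations (11) and (12) give $q^2=Q(v)$. Suppose that the analytic function $q$ is not identically zero. Differentiating twice, with $(v^2)'=2q$, yields

$$
q''+4q=\frac{\epsilon^2}{v^3}\,q.
$$

Between two zeros of $q$ we would then have $\int q'^2\,d\theta<4\int q^2\,d\theta$. Wirtinger's inequality excludes this on an interval shorter than $\pi/2$. So either $u\equiv0$, or the midpoint is its only zero. By Eq. (15), the first alternative occurs exactly when $\tau=\tau_c$. In the second, $v$ is monotone on the first half of the arc, in the direction given by the sign of $j_0(\tau)$. ∎

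## V. Long durations and comparison with the spring solution

**Theorem 2.** *Fix $\Gamma>0$ and put $T_0=2[\Gamma+1/r(\tau_*)-\tau_*]$. As $T\to\infty$, each off interval of the optimal nondecreasing control has length $\tau_*+O(1/T)$, and*

$$
-\ln|c_3(T)|^2=\frac{\pi^2\Gamma}{2(T+T_0)}+O(T^{-3}).
$$

*The constants in the remainders may depend on $\Gamma$.*

*Proof.* By Theorem 1, $h\to0$ and $F^*$ is increasing. Thus $1/2\le\Pi\le1/F^*(T_c)$. Equation (11) at the entry, where $v<1/2$, shows that $h/\epsilon^2$ stays between positive constants. The same equation then keeps $1-v$ away from zero on the arc, so $\eta,m=O(\epsilon)$.

For small $\epsilon$, Eq. (21) excludes values $v>v_c$. Hence $\tau\in[\tau_c,\tau_*)$ and $\theta_0=O(\epsilon)$. On the first half of the arc $u\le0$, so $\Pi$ does not decrease from its entry value $1+O(\epsilon^2)$. Equation (11) now gives $u=O(\epsilon)$ and $\Pi=1+O(\epsilon^2)$. It also shows that $v^2$ varies by only $O(\epsilon^2)$ along the arc.

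By the mean value theorem, $u'=1+m^2+u^2-\eta^2/v$ is $O(\epsilon)$ at some point. There $v=O(\epsilon^2)$. Therefore $v=O(\epsilon)$ on the whole arc, and Lemma 2 and Eq. (11) give

$$
\tau=\tau_*+O(\epsilon),\qquad h=\Gamma\epsilon^2[1+O(\epsilon^2)].
$$

Integrate the equation for $\dot u$ over the first half of the arc, using $\eta=\epsilon+\eta^2\dot\theta$. The result is

$$
\frac\pi4=\theta_0-u(\tau)+\epsilon\Big(\frac T2-\tau\Big)+O(\epsilon^2).
$$

Equation (A1) implies $1/G-j_0=1/r+\Gamma/(1+v_0)$. With Eqs. (15) and (16), this gives

$$
\theta_0-u(\tau)=\epsilon\,[\Gamma+1/r(\tau_*)]+O(\epsilon^2).
$$

Thus $\epsilon(T+T_0)=\pi/2+O(\epsilon^2)$, and

$$
\frac{d\ln F^*}{dT}=h=\frac{\pi^2\Gamma}{4(T+T_0)^2}+O(T^{-4}).
$$

Equation (17) shows that $F^*\to1$. Integration from $T$ to infinity completes the proof. ∎

The leading term $\pi^2\Gamma/(2T)$ is the reference cost of Ref. [7], written in our units. The shift $T_0$ gives the next order for the true optimum.

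Theorem 1 also shows why the spring controls of Ref. [7] are not exactly optimal for the spin. The optimal control has two equal, nonzero boundary impulses and no others. The four-impulse spring sequence has interior impulses, the two-impulse sequence has unequal boundary impulses, and the polynomial controls have none.

As a numerical illustration, $\Gamma=0.1$ gives $\tau_c\approx1.543$, $\tau_*\approx2.090$ and $T_0\approx-0.394$. The singular arc then appears at a physical duration of about $6.17/\Omega_0$. For long durations both off intervals tend to about $4.18/\Omega_0$. The four-impulse sequence tabulated in Ref. [7] has off intervals $4.1808/\Omega_0$ and $4.3841/\Omega_0$, so it reproduces this limit at the beginning of the transfer but not at the end.

## VI. Conclusion

We found the globally optimal STIRAP shortcut for a resonant Λ system with constant total Rabi frequency and nondecreasing mixing angle, for every positive duration and decay rate. The optimum is unique and symmetric. Its singular arc appears exactly when $T>2\tau_c$, where $\tau_c$ is the first positive root of $K+G=1$. The pulse and its efficiency follow from elliptic integrals and a single matching condition, and the solution of that condition is always the global optimum for its duration. The proofs use the three assumptions above, so detuned fields, variable total amplitude and nonmonotone angles are not covered.

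## Appendix: Calculations for the entry point

Here a prime denotes $d/d\tau$, and we write $v$ for $v_0$. Put

$$
C=\tfrac12(1/r+r),\qquad S=\tfrac12(1/r-r)=-j_0,\qquad \kappa=\frac{\Gamma}{1+v},
$$

so that $k(v)=\kappa^2v$.

*Proof of Lemma 2.* The oscillator equation gives

$$
1-K=\int_0^\tau G\,dt,\qquad 1-K^2-G^2=2\Gamma\int_0^\tau G^2dt.
$$

Hence $v$ has the sign of $G\int_0^\tau G-\int_0^\tau G^2$, whose derivative is $G'\int_0^\tau G$. On $(0,\tau_G)$, the function $G$ rises to a single maximum and then falls to zero. So $v$ changes sign exactly once, at a point $\tau_*$ beyond this maximum, and $r$ is decreasing on $[\tau_*,\tau_G)$.

From $s=2\kappa G=2-2GC$ and $K=1-G/r$ we obtain

$$
\frac1G=C+\kappa,\qquad \frac KG=\kappa-S,\qquad \frac{G'}G=-S-\kappa v. \tag{A1}
$$

Differentiation of Eq. (14) then gives

$$
\frac{r'}r=-(C+\kappa v),\qquad \frac{s'}s=rv,\qquad v'=-(1+v)(S+rv+\kappa v), \tag{A2}
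$$

$$
\beta:=\frac{E'}E=\frac{2v(C+\kappa v)}{1-v}. \tag{A3}
$$

Thus $r'<0$ on $(0,\tau_*]$. Also $S'=C(C+\kappa v)>1+S^2$ on $(0,\tau_*)$, which is item 3.

Near zero, $v$ is analytic and

$$
r=2/\tau+O(1),\qquad v=\tfrac12-\Gamma\tau/8+O(\tau^2).
$$

So $S+rv+\kappa v$ is initially positive. At a first zero in $(0,\tau_*]$ we would have $v'=0$ and $v<1/2$, and its derivative would be $r'[v-1/2-1/(2r^2)]>0$. This is impossible. Hence $v'<0$ and $v<1/2$ on $(0,\tau_*]$. At $\tau_*$ this gives $S>0$, so $r$ crosses $1$ exactly once, at some $\tau_c<\tau_*$.

By Eq. (A1), the Wronskian identity $KG'+G^2=e^{-\Gamma\tau}$ reads

$$
C^2-\kappa S(1-v)-\kappa^2v=\frac{e^{-\Gamma\tau}}{G^2}>0. \tag{A4}
$$

At $\tau_c$ it gives $k(v_c)<1$, which completes item 1.

Equations (A2) and (A3) show that $s',E'>0$ on $(0,\tau_*)$. The logarithmic derivative of $(1-K)/E$ is $r-\beta$. It remains to prove the positivity of

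$$
Y=(1-v)(r-\beta)=r(1-2v)-v/r-2\kappa v^2.
$$

The expansions above give $Y(0^+)=\Gamma/6$. At a zero of $Y$,

$$
S+rv+\kappa v=(1-v)\Big(\frac1{2r}+\kappa v\Big),\qquad r(1-2v)+\frac vr=2v\Big(\frac1r+\kappa v\Big).
$$

Equation (A2) therefore gives

$$
\begin{aligned}
Y'={}&(1-v)\Big(\frac1{2r}+\kappa v\Big)\Big[(1+v)\Big(2r+\frac1r\Big)+2\kappa v(2+v)\Big]-2v\Big(\frac1r+\kappa v\Big)(C+\kappa v)\\
>{}&\Big(\frac1r+\kappa v\Big)\big[r(1-v)-2Cv+2\kappa v(1-2v)\big].
\end{aligned}
$$

The last bracket is positive, since $r(1-v)-2Cv=2\kappa v^2$ when $Y=0$. Thus $Y$ cannot have a first zero, and item 2 follows. ∎

*Proof of Lemma 4.* Put $\sigma=\sin^2\theta_0$ and $c=GS$, so that $u=-c\tan\theta_0$ at the entry. By Eqs. (16) and (A1),

$$
s\sigma<1,\qquad \frac{\sigma}{1-s\sigma}=\frac hE,\qquad 1+c=G\Big(\frac1r+\kappa\Big)=1-K+\frac s2.
$$

Substituting Eq. (15) in Eq. (19), we find the entry values

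$$
\Pi_0=\frac hE\cot^2\theta_0,\qquad \Upsilon_0=-1+4h\cos^2\theta_0\,\frac{1-K}{E}.
$$

Both $\cos^2\theta_0$ and $(1-K)/E$ have positive derivatives in $\tau$. This proves the first inequality.

The second is equivalent to $d\Pi_0/d\theta_0<-2u\Pi_0$. Let

$$
B=-\sigma'/\sigma=s\sigma rv+(1-s\sigma)\beta>0.
$$

Then $\theta_0'=-\tfrac12B\tan\theta_0$ and $(\ln\Pi_0)'=B/(1-\sigma)-\beta$. We must therefore show that $B(1+c\sigma)-\beta(1-\sigma)>0$. This expression equals

$$
\sigma\big[\beta(1+c)-s(\beta-rv)(1+c\sigma)\big]=\frac{2\sigma Gv}{1-v}\,Z,
$$

where

$$
Z=\frac Cr-\kappa S(1-2v)-\kappa^2v-\frac{s\sigma S}2\Big(\frac1r+rv+2\kappa v\Big).
$$

If $\tau<\tau_c$ and $\kappa^2v\le1/2$, then $S<0$, and $Z\ge C/r-1/2=1/(2r^2)>0$.

If $\tau\ge\tau_c$, then $S\ge0$. Using $s\sigma<1$ and $1/r+rv+2\kappa v<2(C+\kappa v)$, we obtain

$$
Z\ge\frac Cr-\kappa S(1-2v)-\kappa^2v-S(C+\kappa v)=C^2-\kappa S(1-v)-\kappa^2v.
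$$

This is positive by Eq. (A4). ∎
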